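\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate,1]{label=\normalfont{(\Roman*)},leftmargin=*}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\Vs}{V_{\mathrm{s}}}
\newcommand{\tVs}{\widetilde V_{\mathrm{s}}}
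\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{Finite-Dimensional Duality and Polynomial-Time Algorithms for Sinkhorn Distributionally Robust Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper strengthens the strong duality theorem for Sinkhorn distributionally robust hypothesis testing (SDRHT). The known theorems concern two hypotheses and equate the minimax risk with an infinite-dimensional maximization over distributions. For any number of hypotheses and general convex losses, we prove that the minimax risk equals the value of a convex program with one variable per training sample and one multiplier per constraint. A saddle point exists with no continuity or moment condition on the detectors. In the soft-constrained problem, the least-favorable distributions are unique, and both they and an optimal detector are explicit in the dual solution. We then show that the dual can be solved efficiently under the quadratic transport cost. For any fixed number of hypotheses and the standard losses, we give a fully polynomial randomized scheme with additive error. The number of Gaussian samples it draws does not depend on the dimension, the radii, the regularization parameter, or the locations of the data. In contrast, the existing sample average approximation can need exponentially many samples in dimension one. When the number of hypotheses is part of the input, the minimax average error probability has a polynomial-time approximation scheme, and its soft-constrained version has no fully polynomial one unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
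\end{abstract}

\section{Introduction}

A robust test must perform well against every distribution in an ambiguity set attached to each hypothesis. The approach goes back to Huber~\cite{huber}, and it has been developed for sets defined by the KL divergence~\cite{levy,gul17,gul26} and by the Wasserstein distance~\cite{gao18,xie21}. The usual way to construct the test is to exchange the minimization over detectors with the maximization over distributions, find the least-favorable distributions, and use their likelihood ratio.

Wang and Xie~\cite{wx} proposed ambiguity sets based on the Sinkhorn discrepancy~\cite{wgx}, whose least-favorable distributions extend beyond the training samples. They proved that the exchange is valid for the constrained binary problem, as an equality between an infimum and a supremum. Zhang, Liu, and Wang~\cite[Theorem~1]{zlw} proved it for both the constrained and the soft-constrained binary problems, with the maximum attained. Their detectors must be continuous and have losses with exponential moments of all orders. For the exponential loss and Gaussian kernels, this excludes every nonconstant affine detector.

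Both theorems leave an infinite-dimensional problem to be solved. Wang and Xie discretize it by sampling from the smoothing kernels, and leave the consistency of this approximation open. Wang, Gao, and Xie~\cite{wgx24} treat a related objective by mixed-integer programming and convex approximation over a random feature class. Zhang, Liu, and Wang train convex neural potentials by nonconvex optimization. None of these methods is known to find a nearly minimax detector in polynomial time.

Several neighboring results inform our approach. With one sample per hypothesis, Sinkhorn balls are KL balls, for which Levy~\cite{levy} and G\"ul~\cite{gul17,gul26} derived parametric least-favorable densities from optimality conditions. Without entropic regularization, multiclass adversarial classification is dual to a generalized barycenter problem~\cite{gjk,gg}, and truncating the interactions among classes is used for computation in~\cite{gjkw}. Our dual resembles that of entropic barycenters~\cite{chizat}, for which the free-support algorithm of~\cite{cv} has a running time bound exponential in the inverse regularization. Stochastic gradient methods on finite-dimensional duals appear in semi-discrete transport~\cite{genevay} and in the computation of least-favorable priors~\cite{aradillas}.

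In this work, we replace the max-min problem by a finite-dimensional convex program and determine when it can be solved in polynomial time. We make three contributions.
\begin{itemize}
\item \textbf{Finite-Dimensional Duality:} For any number of hypotheses, we prove an exact convex dual and the existence of a saddle point among all measurable detectors (Theorem~\ref{thm:dual}). In the setting of~\cite{zlw}, the optimal test compares two reweighted kernel density estimates (Corollary~\ref{cor:exp}).
\item \textbf{Polynomial-Time Algorithm:} We show that the total density associated with any dual point is within a polynomial factor of an explicit Gaussian mixture, whose centers are convex combinations of samples from different hypotheses. This gives a fully polynomial scheme for any fixed number of hypotheses (Theorem~\ref{thm:alg}). The result covers the binary problem of~\cite{wx,zlw}, and also the multi-class extension proposed as future work in~\cite{zlw}.
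\item \textbf{Computational Limit:} We prove that no fully polynomial scheme exists for an unbounded number of hypotheses unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}).
\end{itemize}

Section~\ref{sec:model} states the model and the duality theorem. Section~\ref{sec:method} constructs the algorithm, and Section~\ref{sec:complexity} gives the complexity results. Section~\ref{sec:conclusion} discusses limitations and open questions. The proofs are in the appendix.

\medskip
\noindent\textbf{Notations.} Inequalities between vectors are componentwise, $\one$ is the all-ones vector, and $\Delta_K$ is the probability simplex in $\R^K$. For nonnegative $\nu$-integrable functions $f,g$, let $\cD(f\|g):=\int(f\log(f/g)-f+g)\diff\nu$. This quantity is nonnegative, vanishes only if $f=g$ almost everywhere, and is the KL divergence when $f$ and $g$ are probability densities.

\section{Sinkhorn Distributionally Robust Hypothesis Testing}\label{sec:model}

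In this section, we formulate SDRHT for $K\ge2$ hypotheses and derive its finite-dimensional dual.

Let $\Omega\subseteq\R^d$ be closed, let $\nu$ be a reference measure on $\Omega$, and let $\bK=\{0,\dots,K-1\}$. Hypothesis $k$ has $n_k\ge1$ training samples $(x_i)_{i\in I_k}$, possibly repeated, with empirical distribution $\hP_k$. The index sets $I_k$ are disjoint and $n:=\sum_kn_k$. For $i\in I_k$, we write $k(i):=k$ and $\mu_i:=1/n_k$.

\begin{definition}[Sinkhorn Discrepancy~\cite{wgx}]
For a transport cost $c$ and $\epsilon>0$,
\[
\mathcal S_\epsilon(\hP_k,\bP):=\inf_\gamma\ \E_\gamma\Big[c(x,z)+\epsilon\log\frac{\mathrm d\gamma}{\mathrm d(\hP_k\otimes\nu)}(x,z)\Big],
\]
where $\gamma$ ranges over the couplings of $\hP_k$ and $\bP$ with $\gamma\ll\hP_k\otimes\nu$. \hfill$\Diamond$
\end{definition}

A detector is a measurable map $\phi$ from $\Omega$ to a convex subset $\mathbb T$ of a Euclidean space. Given losses $L=(L_k)_{k\in\bK}:\mathbb T\to[0,\infty)^K$, its risk against $\bP=(\bP_k)_{k\in\bK}$ is
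\[
\Phi(\phi;\bP):=\sum_{k\in\bK}\E_{z\sim\bP_k}\big[L_k(\phi(z))\big].
\]

\begin{assumption}[Cost and Loss]\label{ass}
\leavevmode
\begin{enumerate}
\item Each $c(x_i,\cdot)$ is measurable and finite $\nu$-almost everywhere, and $0<\int e^{-c(x_i,z)/\epsilon}\diff\nu(z)<\infty$.
\item Each $L_k$ is convex, the set $\{t\in\mathbb T:L(t)\le u\}$ is compact for every $u\in\R^K$, and $L(t)\le\one$ for some $t\in\mathbb T$.
\end{enumerate}
\end{assumption}

Two families of losses are of particular interest. The first is the binary model of~\cite{gao18,wx,zlw}. It has $L(t)=(\ell(-t),\ell(t))$ for a \emph{generating function} $\ell$, that is, a nonnegative, nondecreasing, convex function with $\ell(0)=1$ and $\ell(-\infty)=0$. If $\ell$ takes the value $\infty$, we require lower semicontinuity and let $\mathbb T$ be the set where $L$ is finite. The second family has $\mathbb T=\Delta_K$ and $L_k(t)=1-t_k$. There $\Phi/K$ is the exact \emph{average error probability} of a randomized test.

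Let $\kappa_i\propto e^{-c(x_i,\cdot)/\epsilon}$ be the kernel probability density with respect to $\nu$. After discarding a null set, it is positive everywhere. For $\bP_k$ with density $p_k$, define
\begin{equation}\label{eq:C}
\cC_k(\bP_k):=\inf\Big\{\sum_{i\in I_k}\mu_i\cD(\gamma_i\|\kappa_i):\ \gamma_i\text{ are probability densities},\ \sum_{i\in I_k}\mu_i\gamma_i=p_k\Big\}.
\end{equation}
Conditioning a coupling on its first coordinate gives the conditional-KL representation of~\cite{wx} and~\cite[Proposition~1]{zlw}:
\[
\mathcal S_\epsilon(\hP_k,\bP_k)=\epsilon\,\cC_k(\bP_k)-\epsilon\sum_{i\in I_k}\mu_i\log\int e^{-c(x_i,z)/\epsilon}\diff\nu(z).
\]
A nonempty Sinkhorn ball is therefore a set $\{\cC_k\le r_k\}$ with $r_k\ge0$. Up to a constant, a penalty $\lambda_k\mathcal S_\epsilon$ equals $\tau_k\cC_k$ with $\tau_k=\lambda_k\epsilon>0$. With $\cC(\bP):=(\cC_k(\bP_k))_{k\in\bK}$, the two problems are
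\begin{align}
V(r)&:=\inf_\phi\cR_r(\phi),&\cR_r(\phi)&:=\sup_{\cC(\bP)\le r}\Phi(\phi;\bP),\tag{SDRHT}\label{eq:hard}\\
\Vs(\tau)&:=\inf_\phi\cR^{\mathrm s}_\tau(\phi),&\cR^{\mathrm s}_\tau(\phi)&:=\sup_{\cC(\bP)<\infty}\big\{\Phi(\phi;\bP)-\tau\cdot\cC(\bP)\big\}.\tag{soft-SDRHT}\label{eq:soft}
\end{align}
Both values lie in $[0,K]$, and $\cR_r(\phi)\le\tau\cdot r+\cR^{\mathrm s}_\tau(\phi)$.

\subsection{Strong Duality}

In this subsection, we describe a detector by its vector of losses. Define
\[
U:=\{u\in\R^K:u\ge L(t)\text{ for some }t\in\mathbb T\},\qquad \Psi(p):=\inf_{u\in U}p\cdot u\quad(p\in\R_+^K).
\]
The set $U\subseteq\R^K_+$ is closed and convex and contains $\one$. There is a Borel map $\mathsf t:U\to\mathbb T$ with $L(\mathsf t(u))\le u$. As in~\cite{gao18}, the optimal risk for known densities $p=(p_k)_{k\in\bK}$ is
\begin{equation}\label{eq:bayes}
\Phi^\star(\bP):=\inf_\phi\Phi(\phi;\bP)=\int\Psi(p(z))\diff\nu(z).
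\end{equation}
These facts are checked in Appendix~\ref{app:dual}.

Fix $\tau>0$. For $w\in(0,\infty)^K$, consider the \emph{local program}
\begin{equation}\label{eq:local}
h_\tau(w):=\min_{u\in U}\ \sum_{k\in\bK}\tau_kw_ke^{u_k/\tau_k}.
\end{equation}
Its objective is strictly convex and coercive on $U$, so the minimizer is unique and continuous in $w$. A vector $a\in\R^n$ determines the reweighted kernels and their sums
\[
v_i^a(z):=\mu_ie^{-a_i/\tau_{k(i)}}\kappa_i(z),\qquad w_k^a(z):=\sum_{i\in I_k}v_i^a(z).
\]
Let $u^a(z)$ be the minimizer of~\eqref{eq:local} at $w=w^a(z)$, and set
\begin{equation}\label{eq:explicit}
\phi^a(z):=\mathsf t(u^a(z)),\qquad p_k^a(z):=w_k^a(z)\,e^{u_k^a(z)/\tau_k}.
\end{equation}
The dual objective is
\begin{equation}\label{eq:G}
G_\tau(a):=\sum_i\mu_ia_i-\sum_k\tau_k+\int h_\tau(w^a(z))\diff\nu(z).
\end{equation}

\begin{theorem}[Finite-Dimensional Strong Duality]\label{thm:dual}
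Under Assumption~\ref{ass}, $G_\tau(a)$ is finite, jointly convex in $(a,\tau)$, and differentiable in $a$. Moreover:
\begin{enumerate}
\item For every $\tau>0$,
\[
\min_\phi\cR^{\mathrm s}_\tau(\phi)=\max_{\bP}\big\{\Phi^\star(\bP)-\tau\cdot\cC(\bP)\big\}=\min_{a\in\R^n}G_\tau(a).
\]
If $a^\star$ minimizes $G_\tau$, then $\phi^{a^\star}$ is an optimal detector, and $p^\star:=p^{a^\star}$ gives the densities of the unique maximizer. For every $a\in\R^n$,
\begin{equation}\label{eq:cert}
\cR^{\mathrm s}_\tau(\phi^a)\le G_\tau(a),\qquad\sum_k\tau_k\cD(p_k^\star\|p_k^a)\le G_\tau(a)-\Vs(\tau).
\end{equation}
\item For every $r\ge0$,
\[
\min_\phi\cR_r(\phi)=\max_{\cC(\bP)\le r}\Phi^\star(\bP)=\inf_{\tau>0,\ a\in\R^n}\big\{\tau\cdot r+G_\tau(a)\big\}.
\]
\item Consider the binary model with a generating function, and let $r>0$. If $V(r)=2$, then $\phi\equiv0$ is optimal. Otherwise the infimum in \textnormal{(II)} is attained at some $(\tau^\star,a^\star)$ for which~\eqref{eq:explicit} gives an optimal detector and the unique least-favorable pair of~\eqref{eq:hard}.
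\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dual}. Part~(I) uses no abstract minimax theorem. The equation $\nabla G_\tau(a)=0$ says that the tilted kernels have mass one, and this produces the saddle point directly. For $K=2$, the equality of the first two values in~(II), without attainment, is due to~\cite[Proposition~1]{wx}. The exponential tilt in~\eqref{eq:explicit} is the known best response to a fixed loss~\cite{wgx}, and the second bound in~\eqref{eq:cert} parallels~\cite[Lemma~1]{cv}.

\subsection{The Optimal Detector for the Exponential Loss}

For the generating function used in~\cite{zlw}, the local program reduces to one scalar equation.

\begin{corollary}[Reweighted Kernel Test]\label{cor:exp}
Let $\ell(t)=e^t$, and write $w^\star=w^{a^\star}$. The optimal detector $\phi^{a^\star}(z)$ of Theorem~\ref{thm:dual}\textnormal{(I)} or \textnormal{(III)} is the unique solution $t$ of
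\begin{equation}\label{eq:scalar}
2t+\frac{e^t}{\tau_1}-\frac{e^{-t}}{\tau_0}=\log\frac{w_0^\star(z)}{w_1^\star(z)}.
\end{equation}
It is nonnegative, and so accepts hypothesis $0$, exactly when $e^{1/\tau_0}w_0^\star(z)\ge e^{1/\tau_1}w_1^\star(z)$. For the kernels $\mathcal N(x_i,\epsilon I_d)$, it is smooth and $e^{|\phi^{a^\star}(z)|}=O(1+\|z\|)$.
\end{corollary}

With Gaussian kernels, this detector is thus continuous and its losses have all exponential moments, which are the properties assumed in~\cite{zlw}. The theorem of~\cite{zlw} also allows smaller convex classes of detectors. Our identities hold for every class that contains the optimal detector, and we do not treat other classes.

\section{A Gaussian-Mixture Sampling Method}\label{sec:method}

From now on, $\Omega=\R^d$, $\nu$ is the Lebesgue measure, and $c(x,z)=\frac12\|x-z\|_2^2$, as in~\cite{zlw}. Then $\kappa_i$ is the density of $\mathcal N(x_i,\epsilon I_d)$.

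The remaining difficulty is the integral in~\eqref{eq:G}, whose mass may lie where all kernels are exponentially small. This already defeats the sample average approximation of~\cite{wx}. For $n_0=n_1=1$, that method draws $N$ points from each kernel and forms their pooled empirical distribution $\widehat{\mathbb G}$. It then replaces $\kappa_k\diff\nu$ by $\frac{2\kappa_k}{\kappa_0+\kappa_1}\diff\widehat{\mathbb G}$, with the resulting distributions normalized to mass one.

\begin{proposition}[Failure of Kernel Sampling]\label{prop:saa}
Let $d=\epsilon=n_0=n_1=1$ and $\ell(t)=e^t$. Take the samples $-D/2$ and $D/2$ and the radii $r_0=r_1=D^2/8$. Then $V(r)=2$. If $D\to\infty$ and $N=o(e^{D^2/128})$, then with probability tending to one the sampled problem has value at most $4\sqrt2/3+o(1)<1.9$.
\end{proposition}

We avoid this problem by sampling around points that lie between the classes.

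\subsection{Polyhedral Approximation of the Loss}

Fix an accuracy $\delta\in(0,1)$. We call a positive integer $m$ a \emph{resolution} if
\[
|\Psi(q)-\Psi(q')|\le\delta/4\quad\text{whenever }q,q'\in\Delta_K\text{ and }\|q-q'\|_\infty\le1/m.
\]
A resolution always exists, because a finite, concave, upper semicontinuous function on a polytope is continuous~\cite[Theorem~10.2]{rock}. For the exponential, logistic, squared hinge, and hinge generating functions, $\Psi(s,1-s)$ equals $2\sqrt{s(1-s)}$, the binary entropy in bits, $4s(1-s)$, and $2\min\{s,1-s\}$, respectively~\cite{gao18}. In these cases $m=O(\delta^{-2})$ suffices. For the error probability, $\Psi(q)=1-\max_kq_k$, so $m=\lceil4/\delta\rceil$ suffices for every $K$.

Let $\cQ:=\{q\in\Delta_K:mq\in\mathbb Z^K\}$ and $b:=\min\{K,m\}$. Each $q\in\cQ$ has at most $b$ nonzero entries, and $|\cQ|=\binom{m+K-1}{m}\le(m+K)^b$. Choose rationals $\psi_q\ge0$ with $O(\log(2/\delta))$ bits such that $\Psi(q)-\delta/4\le\psi_q\le\Psi(q)$. We assume that $m$ is given and that each $\psi_q$ can be computed in time polynomial in $K$, $m$, and $1/\delta$, as is true for the losses above. Define
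\[
\widetilde U:=\{u\in\R^K:q\cdot u\ge\psi_q\ \text{ for all }q\in\cQ\}.
\]

\begin{lemma}[Polyhedral Approximation]\label{lem:poly}
We have $U\subseteq\widetilde U\subseteq\R_+^K$ and $\widetilde U+\frac\delta2\one\subseteq U$.
\end{lemma}

The decision set $\widetilde U$ with the loss $L(u)=u$ satisfies Assumption~\ref{ass}. Denote its optimal values by $\widetilde V(r)$ and $\tVs(\tau)$. \emph{In the algorithm and its analysis, $h_\tau$, $u^a$, $p^a$, and $G_\tau$ refer to $\widetilde U$.} We return to the original loss through the detector
\begin{equation}\label{eq:output}
\widehat\phi^a(z):=\mathsf t\big(u^a(z)+\tfrac\delta2\one\big).
\end{equation}

\subsection{A Gaussian-Mixture Envelope}

For $q\in\cQ$, put $s_k(q):=\tau_kq_k/(\tau\cdot q)$, so that $s(q)\in\Delta_K$. Define
\begin{equation}\label{eq:env}
\cE^a(z):=\sum_{q\in\cQ}e^{\psi_q/(\tau\cdot q)}\prod_{k:\,q_k>0}\ \sum_{i\in I_k}\Big(\frac{v_i^a(z)}{q_k}\Big)^{s_k(q)}.
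\end{equation}
For $s\in\Delta_K$ and $\bar x=\sum_ks_kx_{i_k}$, completing the square gives
\[
\prod_k\kappa_{i_k}(z)^{s_k}=\exp\Big(-\frac1{2\epsilon}\sum_ks_k\|x_{i_k}-\bar x\|^2\Big)\,\mathcal N(z;\bar x,\epsilon I_d).
\]
Hence $\cE^a$ is an unnormalized mixture of at most $|\cQ|n^b$ Gaussians with explicit weights. In particular, its mass $M(a):=\int\cE^a\diff\nu$ is explicit.

\begin{proposition}[Two-Sided Envelope]\label{prop:env}
Let $A:=m|\cQ|n^{b-1}$. For all $\tau>0$, $a\in\R^n$, and $z\in\R^d$,
\[
\sum_kp_k^a(z)\le\cE^a(z)\le A\sum_kp_k^a(z).
\]
\end{proposition}

The proof is in Appendix~\ref{app:env}. The constant $A$ does not involve $d$, $\epsilon$, $\tau$, or the data, so rejection sampling from $\cE^a$ is efficient uniformly in these quantities.

\subsection{Stochastic Minimization of the Dual}

Define
\begin{equation}\label{eq:pi}
\pi_i^a:=v_i^a\,e^{u^a_{k(i)}/\tau_{k(i)}},\qquad Z_i(a):=\int\pi_i^a\diff\nu,\qquad Z(a):=\sum_iZ_i(a).
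\end{equation}
Then $\sum_i\pi_i^a=\sum_kp_k^a$, and Lemma~\ref{lem:G} in the appendix shows that $\partial G_\tau/\partial a_i=\mu_i-Z_i(a)$. This gradient can be exponentially large in $1/\tau$. Algorithm~\ref{alg} is a random walk whose drift is the negative gradient, scaled by $1/\mu_i$ in coordinate $i$ and divided by $1+Z(a)$. It never needs to compute $Z(a)$.

\begin{algorithm}[!ht]
\caption{Dual Random Walk with Rejection Sampling.}\label{alg}
\textbf{Require:} Penalties $\tau>0$ and accuracy $\theta\in(0,1)$.\\
1: Set $a\leftarrow0$, $\eta\leftarrow\theta/n$, $T\leftarrow\lceil3Kn^2/\theta^2\rceil$, and draw $T'$ uniformly from $\{1,\dots,T\}$;\\
2: \textbf{loop}\\
3: \quad \textbf{with probability} $1/(1+M(a))$ \textbf{do} \hfill (down move)\\
4: \qquad If this is the $T'$-th down move, \textbf{return} $a$; otherwise set $a\leftarrow a-\eta\one$;\\
5: \quad \textbf{otherwise do}\\
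6: \qquad Draw $z$ from the Gaussian mixture $\cE^a/M(a)$;\\
7: \qquad Select index $i$ with probability $\pi_i^a(z)/\cE^a(z)$, and none with the remaining probability;\\
8: \qquad If $i$ is selected, set $a_i\leftarrow a_i+\eta/\mu_i$; \hfill (up move)\\
9: \textbf{end loop}
\end{algorithm}

\begin{proposition}[Convergence of the Random Walk]\label{prop:walk}
Algorithm~\ref{alg} makes at most $9KTA$ passes through its loop in expectation, and its output satisfies
\[
\E\Big[2\big(G_\tau(a)-\tVs(\tau)\big)+\frac\theta2Z(a)\Big]\le4K\theta.
\]
\end{proposition}

The proof is in Appendix~\ref{app:walk}. It measures the distance to $a^\star+\theta\one$ instead of $a^\star$. With this shift, an iterate with large mass $Z(a)$ makes progress even when its objective gap is small.

\section{Computational Complexity of SDRHT}\label{sec:complexity}

This section states the overall guarantee and its limit. The input consists of the samples, $\epsilon$, $\delta$, and either $r>0$ or $\tau>0$. These are rational, with total bit length $B$.

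\begin{theorem}[Polynomial-Time Solvability]\label{thm:alg}
Let $\delta,\zeta\in(0,1)$ and let $m$ be a resolution. For each of~\eqref{eq:hard} and~\eqref{eq:soft}, a randomized algorithm returns $(a,\tau)$ and a number $\widehat V$ in time
\[
(nm)^{O(\min\{K,m\})}\cdot\operatorname{poly}\big(B,1/\delta,\log(1/\zeta)\big),
\]
such that the following hold with probability at least $1-\zeta$:
\begin{enumerate}
\item The worst-case objective of $\widehat\phi^a$ is within $K\delta$ of the optimum over all measurable detectors.
\item The number $\widehat V$ is within $K\delta$ of the optimal value.
\end{enumerate}
The number of Gaussian vectors drawn is at most $(nm)^{O(\min\{K,m\})}\operatorname{poly}(1/\delta,\log(1/\zeta))$.
\end{theorem}

The proof is in Appendix~\ref{app:alg}. For fixed $K$ and H\"older continuous $\Psi$, the running time is polynomial in $B$ and $1/\delta$. This includes the binary problem with all four generating functions above. The radii and the regularization parameter enter only through their bit lengths. For the average error probability with arbitrary $K$, accuracy $\delta$ takes time $(n/\delta)^{O(1/\delta)}\operatorname{poly}(B,\log(1/\zeta))$.

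The next result shows that polynomial dependence on $K$ and on $1/\delta$ cannot be achieved together.

\begin{theorem}[Hardness for Many Hypotheses]\label{thm:hard}
Let $L_k(t)=1-t_k$ on $\Delta_K$, with $K$ part of the input. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm running in time $\operatorname{poly}(B,1/\delta)$ estimates $\Vs(\tau)$ within $K\delta$ with probability at least $2/3$. This holds even when all $\tau_k$ are equal.
\end{theorem}

The proof, in Appendix~\ref{app:hard}, is a reduction from the Wasserstein barycenter problem, whose hardness is due to Altschuler and Boix-Adser\`a~\cite{ab}. It is motivated by the connection between barycenters and adversarial classification in~\cite{gjk}.

\section{Conclusions and Discussions}\label{sec:conclusion}

SDRHT has a saddle point and an exact convex dual with one variable per training sample and one multiplier per constraint. Under the quadratic cost, a Gaussian-mixture envelope makes this dual solvable in polynomial time for any fixed number of hypotheses, in every dimension and at every positive radius.

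Several questions remain. We have not optimized the exponents in Theorem~\ref{thm:alg} or tested the algorithm numerically, and the optimal dependence on $n$ and $\delta$ is open. The envelope inequality holds for any positive kernels, but its use requires sampling from their geometric means, which we have done only for Gaussians. Finally, it would be useful to know whether the exponent $O(1/\delta)$ can be reduced when $K$ is unbounded.

\appendix
\section*{Appendix}
\section{Technical Analyses and Proofs}

In a term indexed by a sample $i$, the letter $k$ stands for $k(i)$. Integrals are with respect to $\nu$.

\subsection{Proof of Theorem~\ref{thm:dual}}\label{app:dual}

In this subsection, the notation~\eqref{eq:pi} refers to the general set $U$.

We first check the facts stated with~\eqref{eq:bayes}. Suppose $L(t^j)\le u^j$ and $u^j\to u$. For each $\beta>0$, the points $t^j$ eventually lie in the compact set $\{L\le u+\beta\one\}$. They therefore have a limit point, and every limit point $t$ satisfies $L(t)\le u$. So $U$ and $\{(t,u):L(t)\le u\}$ are closed, and the Kuratowski--Ryll-Nardzewski selection theorem provides $\mathsf t$. Convexity of $U$ follows from that of $L$.

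The inequality $\ge$ in~\eqref{eq:bayes} holds pointwise. For the reverse inequality, fix $\beta>0$ and a dense sequence in $U$. Let $u(z)$ be its first member with $p(z)\cdot u\le\Psi(p(z))+\beta\,p(z)\cdot\one$. The detector $\mathsf t(u(z))$ has risk at most $\int\Psi(p)+K\beta$.

The gradient of the objective in~\eqref{eq:local} at its minimizer $u^a(z)$ is $p^a(z)$. First-order optimality and $\one\in U$ therefore give
\begin{equation}\label{eq:foc}
p^a\cdot u^a=\Psi(p^a)\le p^a\cdot\one.
\end{equation}

\begin{lemma}[Properties of the Dual Objective]\label{lem:G}
The function $G_\tau(a)$ is finite and jointly convex. For fixed $\tau$, it is coercive and differentiable, with $\partial G_\tau/\partial a_i=\mu_i-Z_i(a)$.
\end{lemma}

\begin{proof}
Since $\one\in U\subseteq\R_+^K$,
\[
\sum_k\tau_kw_k\le h_\tau(w)\le\sum_k\tau_kw_ke^{1/\tau_k}.
\]
The upper bound shows that $G_\tau(a)$ and all $Z_i(a)$ are finite. The lower bound gives
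\[
G_\tau(a)\ge\sum_i\mu_i\big(a_i+\tau_ke^{-a_i/\tau_k}-\tau_k\big),
\]
which is coercive. Each term $\tau_ke^{(u_k-a_i)/\tau_k}$ is jointly convex in $(u,a,\tau)$, being a perspective of the exponential function. Minimizing over $u\in U$ and integrating preserve convexity.

Using $u^a$ as a feasible point of the local program at $a'$ gives
\[
G_\tau(a')\le\sum_i\Big[\mu_ia_i'+\tau_k\big(Z_i(a)e^{(a_i-a_i')/\tau_k}-\mu_i\big)\Big],
\]
with equality at $a'=a$. Every subgradient of $G_\tau$ at $a$ must equal the gradient of this smooth majorant at $a$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}\textnormal{(I)}]
Let $\gamma_i$ be probability densities with $\cD(\gamma_i\|\kappa_i)<\infty$. Young's inequality
\[
\gamma_iu_k^a/\tau_k\le\gamma_i\log(\gamma_i/\kappa_i)-\gamma_i+\kappa_ie^{u_k^a/\tau_k}
\]
shows that $\int u_k^a\gamma_i<\infty$. Since $G_\tau(a)=\sum_i[\mu_ia_i+\tau_k(Z_i(a)-\mu_i)]$, expanding the logarithm of $\pi_i^a$ yields
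\begin{equation}\label{eq:identity}
G_\tau(a)=\sum_i\mu_i\Big(\int u_k^a\gamma_i-\tau_k\cD(\gamma_i\|\kappa_i)\Big)+\sum_i\tau_k\cD(\mu_i\gamma_i\|\pi_i^a).
\end{equation}
Let $p_k=\sum_{i\in I_k}\mu_i\gamma_i$. By the log-sum inequality, the last sum is at least $\sum_k\tau_k\cD(p_k\|p_k^a)$. Optimizing over the decompositions in~\eqref{eq:C}, we obtain, whenever $\cC(\bP)<\infty$,
\begin{equation}\label{eq:weak}
\int p\cdot u^a-\tau\cdot\cC(\bP)+\sum_k\tau_k\cD(p_k\|p_k^a)\le G_\tau(a).
\end{equation}
As $L(\phi^a)\le u^a$, this proves $\cR^{\mathrm s}_\tau(\phi^a)\le G_\tau(a)$.

By Lemma~\ref{lem:G}, a minimizer $a^\star$ exists and $Z_i(a^\star)=\mu_i$. So $\gamma_i^\star:=\pi_i^{a^\star}/\mu_i$ is a probability density. By~\eqref{eq:foc}, $\int u_k^{a^\star}\gamma_i^\star$ is finite, and hence so is $\cD(\gamma_i^\star\|\kappa_i)$. Let $\bP^\star$ have densities $p^\star=p^{a^\star}$. For $a=a^\star$ and $\gamma=\gamma^\star$, the last sum in~\eqref{eq:identity} vanishes. Together with~\eqref{eq:foc} and weak duality, this gives
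\begin{align*}
G_\tau(a^\star)&=\Phi^\star(\bP^\star)-\sum_i\mu_i\tau_k\cD(\gamma_i^\star\|\kappa_i)\le\Phi^\star(\bP^\star)-\tau\cdot\cC(\bP^\star)\\
&\le\sup_\bP\{\Phi^\star(\bP)-\tau\cdot\cC(\bP)\}\le\Vs(\tau)\le\cR^{\mathrm s}_\tau(\phi^{a^\star})\le G_\tau(a^\star).
\end{align*}
All these inequalities are therefore equalities.

Finally, let $\bP$ be any maximizer. Since $\int p\cdot u^a\ge\Phi^\star(\bP)$, inequality~\eqref{eq:weak} gives $\sum_k\tau_k\cD(p_k\|p_k^a)\le G_\tau(a)-\Vs(\tau)$. Taking $a=a^\star$ proves $p=p^\star$. A general $a$ gives the second bound in~\eqref{eq:cert}.
\end{proof}

For the constrained problem we use Koml\'os' theorem~\cite{komlos}. It states that a sequence bounded in $L^1$ of a probability measure has a subsequence such that the Ces\`aro means of every further subsequence converge almost everywhere to one integrable limit. It can thus be applied to finitely many sequences at once.

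\begin{lemma}[The Value Function]\label{lem:W}
The function $W(r):=\sup\{\Phi^\star(\bP):\cC(\bP)\le r\}$ is concave, nondecreasing, and upper semicontinuous on $\R_+^K$, and the supremum is attained.
\end{lemma}

\begin{proof}
The kernel mixtures $\sum_{i\in I_k}\mu_i\kappa_i$ are always feasible. Monotonicity is clear, and concavity holds because $\Phi^\star$ is concave and each $\cC_k$ is convex.

Let $r^j\to r$ and $\cC(\bP^j)\le r^j$. It suffices to find $\bP$ with $\cC(\bP)\le r$ and $\Phi^\star(\bP)\ge\limsup_j\Phi^\star(\bP^j)$. Pass to a subsequence along which the upper limit is a limit, and choose decompositions $\gamma^j$ within $1/j$ of the infimum in~\eqref{eq:C}. The ratios $\gamma_i^j/\kappa_i$ have bounded entropy under $\kappa_i\diff\nu$, so they are uniformly integrable. Along a subsequence, their Ces\`aro means converge almost everywhere, and hence in $L^1$. The limits define probability densities $\gamma_i$ and mixtures $\bP$.

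Convexity and Fatou's lemma give $\cC(\bP)\le r$. The same argument applies to the nonnegative, convex, lower semicontinuous function $p\mapsto p\cdot\one-\Psi(p)$, whose integral is $K-\Phi^\star(\bP)$. It gives the required bound on $\Phi^\star(\bP)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}\textnormal{(II)}]
Define $W^*(\tau):=\sup_{r'\ge0}\{W(r')-\tau\cdot r'\}$. This function is nonincreasing and is infinite if some $\tau_k<0$. By part~(I), it equals $\Vs(\tau)$ for $\tau>0$. Lemma~\ref{lem:W} and the Fenchel--Moreau theorem give
\begin{equation}\label{eq:fm}
W(r)=\inf_{\tau\ge0}\{\tau\cdot r+W^*(\tau)\}=\inf_{\tau>0}\{\tau\cdot r+\Vs(\tau)\}\ge V(r)\ge W(r),
\end{equation}
where the second equality uses monotonicity of $W^*$. This proves the equality of the three values.

It remains to find an optimal detector. Let $\cR_r(\phi^j)\to V(r)$ and $u^j=L(\phi^j)$. The kernel mixtures are feasible and equivalent to $\nu$, and $u_k^j$ is bounded in $L^1$ of the $k$-th mixture. Along a subsequence, the Ces\`aro means of $u^j$ therefore converge $\nu$-almost everywhere to a finite limit $u$, which takes values in $U$. Set $u=\one$ on the exceptional set. For every feasible $\bP$, Fatou's lemma gives $\int p\cdot u\le V(r)$. Hence $\mathsf t(u)$ is optimal.
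\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}\textnormal{(III)}]
The detector $\phi\equiv0$ has risk $2$, so assume $V(r)<2$. As $r>0$, the function $W$ has a supergradient $\tau^\star\ge0$ at $r$.

Suppose $\tau_0^\star=0$. Then $W(r_0',0)\le W(r)<2$ for all $r_0'\ge0$. Take $p_1=\sum_{i\in I_1}\mu_i\kappa_i$, and let $p_0^j$ be $p_1$ conditioned on $\{p_1\le j\min_{i\in I_0}\kappa_i\}$. Choosing $\gamma_i=p_0^j$ for every $i\in I_0$ shows that $\cC_0$ is finite at $p_0^j$. Also $p_0^j\to p_1$ in $L^1$. Convexity gives $\ell(t)+\ell(-t)\ge2$, so
\[
\int\Psi(p_0^j,p_1)\ge2\int\min\{p_0^j,p_1\}\to2.
\]
This is a contradiction. By symmetry, $\tau^\star>0$.

It follows that $\Vs(\tau^\star)=W^*(\tau^\star)=W(r)-\tau^\star\cdot r$. If $a^\star$ minimizes $G_{\tau^\star}$, then $\cR_r(\phi^{a^\star})\le\tau^\star\cdot r+G_{\tau^\star}(a^\star)=V(r)$. Any constrained maximizer $\bP$ satisfies $\Phi^\star(\bP)-\tau^\star\cdot\cC(\bP)\ge\Vs(\tau^\star)$, so it is the unique maximizer from part~(I).
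\end{proof}

\subsection{Proof of Corollary~\ref{cor:exp}}

\begin{proof}
The local minimizer has the form $u=(e^{-t},e^t)$. Setting the derivative in $t$ to zero gives
\[
w_0^\star\exp(-t+e^{-t}/\tau_0)=w_1^\star\exp(t+e^t/\tau_1),
\]
which is~\eqref{eq:scalar}. The left side of~\eqref{eq:scalar} is a smooth bijection of $\R$ with positive derivative, and it equals $1/\tau_1-1/\tau_0$ at zero. This proves uniqueness and the acceptance rule.

For Gaussian kernels, $\log(w_0^\star/w_1^\star)$ is a difference of two log-sum-exp functions of affine forms, so it is smooth and Lipschitz. If $t\ge0$, then~\eqref{eq:scalar} gives $e^t\le\tau_1(1/\tau_0+\log(w_0^\star/w_1^\star))$. The case $t\le0$ is symmetric.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:saa}}

\begin{proof}
Both balls contain $\mathcal N(0,1)$, so $V(r)=2$. With probability at least $1-2Ne^{-D^2/128}$, all points drawn from $\kappa_0$ are at most $-3D/8$ and all points drawn from $\kappa_1$ are at least $3D/8$.

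Since $\kappa_0(z)/\kappa_1(z)=e^{-Dz}$, on this event each sampled reference measure has mass $1+o(1)$. Its normalization $\mathbb Q_k$ gives mass at most $(1+o(1))e^{-3D^2/8}$ to the opposite half-line $F_k$. A feasible $\bP_k$ has KL divergence at most $(1+o(1))D^2/8$ from $\mathbb Q_k$. Data processing for the event $F_k$ gives
\[
\bP_k(F_k)\le\frac{(1+o(1))D^2/8+\log2}{\log(1/\mathbb Q_k(F_k))}\le\frac13+o(1).
\]
The detector $-\frac12\log2\cdot\operatorname{sign}(z)$ then has risk at most $2(\frac23\cdot2^{-1/2}+\frac13\cdot2^{1/2})+o(1)=4\sqrt2/3+o(1)$ against every feasible pair.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:poly} and Proposition~\ref{prop:env}}\label{app:env}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
The first inclusion follows from $\psi_q\le\Psi(q)$. The second holds because $\cQ$ contains the unit vectors and $\psi_q\ge0$.

Any $p\in\Delta_K$ lies in the polytope $\{q\in\Delta_K:\lfloor mp_k\rfloor\le mq_k\le\lceil mp_k\rceil\text{ for all }k\}$. At a vertex, at least $K-1$ coordinates of $mq$ are integers, and hence all are. So $p$ is a convex combination of points $q\in\cQ$ with $\|q-p\|_\infty\le1/m$. For $u\in\widetilde U$, each of these satisfies $q\cdot u\ge\psi_q\ge\Psi(p)-\delta/2$. Thus $p\cdot(u+\frac\delta2\one)\ge\Psi(p)$ for all $p\in\Delta_K$. These half-spaces have intersection $U$, because $U$ is closed, convex, and upward closed.
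\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:env}]
Fix $a$ and $z$, omit them from the notation, and put $S=\sum_kp_k$. Products run over the $k$ with $q_k>0$. Substituting $w_k=p_ke^{-u_k/\tau_k}$ gives
\begin{equation}\label{eq:gq}
g_q:=e^{\psi_q/(\tau\cdot q)}\prod_k\Big(\frac{w_k}{q_k}\Big)^{s_k(q)}=\exp\Big(\frac{\psi_q-q\cdot u}{\tau\cdot q}\Big)\prod_k\Big(\frac{p_k}{q_k}\Big)^{s_k(q)}.
\end{equation}
Since $q\cdot u\ge\psi_q$ and each nonzero $q_k$ is at least $1/m$, we have $g_q\le mS$.

The constraints of the local program are linear, so the KKT conditions hold. They give $p=\sum_q\alpha_qq$, where $\alpha_q\ge0$, and $\alpha_q>0$ only if $q\cdot u=\psi_q$. Summing the coordinates gives $\sum_q\alpha_q=S$. If $\alpha_q>0$, the exponential factor on the right of~\eqref{eq:gq} is one and $p_k/q_k\ge\alpha_q$, so $g_q\ge\alpha_q$. Therefore
\[
S\le\sum_qg_q\le m|\cQ|S.
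\]
Finally, for $s\in(0,1]$ we have $w_k^s\le\sum_{i\in I_k}v_i^s\le n^{1-s}w_k^s$. The term of~\eqref{eq:env} indexed by $q$ thus lies between $g_q$ and $n^{b-1}g_q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:walk}}\label{app:walk}

\begin{proof}
Write $\|a\|_\mu^2=\sum_i\mu_ia_i^2$ and $\gap(a)=G_\tau(a)-\tVs(\tau)\ge0$. Note that $\sum_i\mu_i=K$.

Let $a^\star$ minimize $G_\tau$. The equations $Z_i(a^\star)=\mu_i$ give
\[
e^{a_i^\star/\tau_k}=\int\kappa_ie^{u_k^{a^\star}/\tau_k}\ge1,\qquad\sum_i\mu_ia_i^\star=G_\tau(a^\star)\le K.
\]
Hence $0\le a_i^\star\le nK$ and $\|a^\star\|_\mu^2\le nK^2$. The point $\bar a:=a^\star+\theta\one$ satisfies $\|\bar a\|_\mu^2\le2nK^2+2K\le3nK^2$.

\textbf{Step 1: One move.} One pass makes a down move with probability $1/(1+M(a))$, and an up move at $i$ with probability $Z_i(a)/(1+M(a))$. By Proposition~\ref{prop:env}, the expected number of passes per move is $(1+M(a))/(1+Z(a))\le A$. Conditional on a move, the two probabilities are $1/(1+Z)$ and $Z_i/(1+Z)$, where $Z=Z(a)$. The next point $a'$ satisfies
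\[
(1+Z)\,\E\big[\|a'-\bar a\|_\mu^2-\|a-\bar a\|_\mu^2\big]=-2\eta\sum_i(\mu_i-Z_i)(a_i-\bar a_i)+\eta^2\Big(K+\sum_i\frac{Z_i}{\mu_i}\Big).
\]
By convexity of $G_\tau$, the first sum is at least $\gap(a)-\theta(K-Z)$. Since $\eta=\theta/n$ and $1/\mu_i\le n$, the last term is at most $\eta\theta(K+Z)$. Thus
\begin{equation}\label{eq:drift}
\frac1\eta\,\E\big[\|a'-\bar a\|_\mu^2-\|a-\bar a\|_\mu^2\big]\le\frac{3K\theta-2\gap(a)-\theta Z}{1+Z}.
\end{equation}

\textbf{Step 2: Summation.} Run the walk without stopping, and let $a^j$ be its position after $j$ moves. Let $N_j^\uparrow$ and $N_j^\downarrow$ count the up and down moves among them. Let $F_j$ be the sum of $2\gap(a)+\frac\theta2Z(a)$ over the points $a$ from which these down moves were made. The conditional expected increment of $F_j+\frac\theta2N_j^\uparrow-3K\theta N_j^\downarrow$ is exactly the negative of the right side of~\eqref{eq:drift}. Therefore
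\[
X_j:=\frac1\eta\|a^j-\bar a\|_\mu^2+F_j+\frac\theta2N_j^\uparrow-3K\theta N_j^\downarrow
\]
is a supermartingale. It is integrable because each $X_j$ takes finitely many values.

Let $\sigma$ be the index of the $T$-th down move. Stopping at $j\wedge\sigma$ gives
\[
\E\Big[F_{j\wedge\sigma}+\frac\theta2N^\uparrow_{j\wedge\sigma}\Big]\le\frac{3n^2K^2}{\theta}+3K\theta T\le4K\theta T.
\]
By monotone convergence, $\E\sigma\le T+8KT\le9KT$ and $\E F_\sigma\le4K\theta T$. The first bound and Step~1 control the number of passes. The second gives the accuracy claim, because $T'$ is uniform and independent of the walk.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\begin{proof}
By Lemma~\ref{lem:poly} and~\eqref{eq:cert},
\begin{equation}\label{eq:transfer}
\begin{gathered}
\tVs\le\Vs\le\tVs+K\delta/2,\qquad\widetilde V\le V\le\widetilde V+K\delta/2,\\
\cR^{\mathrm s}_\tau(\widehat\phi^a)\le G_\tau(a)+K\delta/2,\qquad\cR_r(\widehat\phi^a)\le\tau\cdot r+G_\tau(a)+K\delta/2.
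\end{gathered}
\end{equation}
It thus suffices to solve the polyhedral problems to accuracy $K\delta/2$. The set $\widetilde U$ stays fixed throughout. Steps~1 and~2 use exact arithmetic, and Step~3 removes this assumption.

\textbf{Step 1: The soft-constrained problem.} For any $\theta,\zeta'\in(0,1)$, we compute $a$ and $\widehat G$ such that, with probability at least $1-\zeta'$,
\begin{equation}\label{eq:oracle}
G_\tau(a)\le\tVs(\tau)+5K\theta,\qquad|\widehat G-G_\tau(a)|\le\theta.
\end{equation}
Abort Algorithm~\ref{alg} after $36KTA$ passes. By Proposition~\ref{prop:walk} and two uses of Markov's inequality, with probability at least $1/4$ it returns a point with $\gap(a)\le4K\theta$ and $Z(a)\le16K$. Such a point has $M(a)\le16KA$. Perform $O(\log(2/\zeta'))$ independent runs, and discard the outputs with $M(a)>17KA$.

To compare the remaining points, write
\[
G_\tau(a)=\sum_i\mu_i\big[a_i+\tau_k(e^{-a_i/\tau_k}-1)\big]+\int J^a,\qquad J^a:=\sum_k\tau_k(p_k^a-w_k^a).
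\]
The first sum is explicit. By $1-e^{-x}\le x$, inequality~\eqref{eq:foc} for $\widetilde U$, and Proposition~\ref{prop:env},
\[
0\le J^a=\sum_k\tau_kp_k^a(1-e^{-u_k^a/\tau_k})\le p^a\cdot u^a\le p^a\cdot\one\le\cE^a.
\]
For $z\sim\cE^a/M(a)$, the variable $M(a)J^a(z)/\cE^a(z)$ therefore lies in $[0,17KA]$ and has mean $\int J^a$. By Hoeffding's inequality, $O((KA/\theta)^2\log(2/\zeta'))$ samples per point estimate all the values within $\theta$, with probability at least $1-\zeta'/2$. The point with the smallest estimate has gap at most $4K\theta+2\theta\le5K\theta$. This proves~\eqref{eq:oracle}. Taking $\theta=\delta/12$ and using~\eqref{eq:transfer} settles the soft-constrained case.

\textbf{Step 2: The constrained problem.} Put $\alpha=\delta/20$ and $Y=[\alpha,K+1]^K$. For $y>0$, define
\[
f(y):=\sum_ky_k+\tVs(y_0/r_0,\dots,y_{K-1}/r_{K-1}).
\]
The function $\tVs$ is convex and nonincreasing, with values in $[0,K]$. By~\eqref{eq:fm}, $\inf f=\widetilde V(r)\le K$, so near-minimizers have $y_k\le K+1$. Raising their coordinates to at least $\alpha$ shows that $\min_Yf\le\widetilde V(r)+K\alpha$. Convexity and boundedness of $\tVs$ also show that $f$ is $\Lambda$-Lipschitz in each coordinate on $[\alpha,\infty)^K$, where $\Lambda=K/\alpha$.

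We minimize $f$ from approximate values by the standard smoothing method. Let $\beta=\alpha/(4K\Lambda)$ and $f_\beta(y)=\E f(y+\beta\xi)$, with $\xi$ uniform on $[0,1]^K$. Then $f_\beta$ is convex, $|f_\beta-f|\le\alpha/4$ on $Y$, and
\[
\partial_kf_\beta(y)=\beta^{-1}\E\big[f(y+\beta\xi^{k,1})-f(y+\beta\xi^{k,0})\big],
\]
where $\xi^{k,j}$ is $\xi$ with its $k$-th coordinate replaced by $j$.

Step~1, with an inverse polynomial $\theta$, evaluates $f$ within $\alpha\beta/(8K(K+1))$. This gives gradient estimates of norm at most $2\Lambda\sqrt K$. Their bias changes the inner product with any difference of points of $Y$ by at most $\alpha/4$. The usual squared-distance bound for projected stochastic gradient descent~\cite{njls} shows that the average $\bar y$ of $N$ iterates satisfies
\[
\E f_\beta(\bar y)-\min_Yf_\beta\le O\Big(\frac{\operatorname{diam}(Y)\,\Lambda\sqrt K}{\sqrt N}\Big)+\frac\alpha4.
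\]
For $N=\operatorname{poly}(K/\alpha)$, we obtain $\E f(\bar y)-\min_Yf\le\alpha$. With probability at least $1/2$, therefore, $f(\bar y)\le\widetilde V(r)+2K\alpha$.

Repeat this $O(\log(2/\zeta))$ times. For each $\bar y$, apply Step~1 with $\tau_k=\bar y_k/r_k$ and $\theta=\alpha$. Keep the pair with the smallest $\widehat V:=\tau\cdot r+\widehat G$. It satisfies
\[
\widetilde V(r)\le\tau\cdot r+G_\tau(a)\le\widetilde V(r)+8K\alpha,\qquad|\widehat V-\widetilde V(r)|\le9K\alpha.
\]
Both errors are below $K\delta/2$, as required.

In this analysis, we may replace the output of a failed call to Step~1 by an exact answer. The actual and modified executions agree unless some call fails, which a union bound makes unlikely. The total number of passes and Gaussian draws is $\operatorname{poly}(A,n,1/\delta,\log(1/\zeta))$. Both $A$ and the number of mixture components are $(nm)^{O(b)}$.

\textbf{Step 3: Finite precision.} Let $N_0$ bound the total number of passes and draws. Let $P$ denote a sufficiently large polynomial in $B+\log(N_0/\zeta)$. The query points in Step~2 can be rounded to $P$ bits, since $f$ is Lipschitz. Each $a_i$ is an integer multiple of $\eta$ with $|a_i|\le N_0$, so it is stored exactly.

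Outside an event of probability $\zeta/10$, all Gaussian draws have norm at most $2^P$. On this range, the logarithms of the mixture weights, of $v_i^a(z)$, and of $\cE^a(z)$ are bounded by $2^{O(P)}$ in absolute value and are $2^{O(P)}$-Lipschitz in $z$. They can be computed within any $\omega>0$ from $O(P+\log(1/\omega))$ bits of each coordinate of $z$.

Comparison with $u=\one$ shows that the local minimizer lies in $[0,2^{O(P)}]^K$. The logarithm of the local objective is convex and $2^{O(P)}$-Lipschitz. The ellipsoid method~\cite{gls} thus finds $u'\in\widetilde U$ with objective at most $(1+\omega)h_\tau(w^a)$ in time $\operatorname{poly}(|\cQ|,P,\log(1/\omega))$. For this purpose it suffices to know $\log w^a$ within a small multiple of $\omega$. Put $p_k'=w_k^ae^{u_k'/\tau_k}$. Since $p^a\cdot(u'-u^a)\ge0$,
\[
\sum_k\tau_k\big(\sqrt{p_k'}-\sqrt{p_k^a}\big)^2\le\sum_k\tau_k\Big(p_k'-p_k^a-p_k^a\log\frac{p_k'}{p_k^a}\Big)\le\omega\,h_\tau(w^a)\le\omega\max_k\tau_k\cdot\cE^a.
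\]
So $p_k^a/\cE^a$, and with it $\pi_i^a/\cE^a$ and $J^a/\cE^a$, is computed within $2^{O(P)}\sqrt\omega$. The explicit sum in Step~1 causes no overflow, because $\sum_i\mu_ie^{-a_i/\tau_k}\le Z(a)\le M(a)$. The test that discards points only needs to separate $M(a)\le16KA$ from $M(a)>17KA$.

Choose $\log(1/\omega)$ to be a large multiple of $P$. Each random move can then be coupled with its exact counterpart, with total probability of disagreement at most $\zeta/10$. The errors in the empirical means are negligible compared with $\theta$. This proves the stated running time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

For finitely supported distributions $\hP_k$ on $\R^d$, let
\[
\mathrm{Bar}:=\min_{\mathbb Q}\frac1K\sum_k\mathcal W_2^2(\hP_k,\mathbb Q),
\]
where $\mathcal W_2$ is the Wasserstein distance. Let $R$ bound the squared diameter of the union of the supports. We use two published results.
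\begin{itemize}
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm estimates $\mathrm{Bar}$ within $\delta R$, with probability at least $2/3$, in time polynomial in the input length and $1/\delta$~\cite[Theorem~1.2]{ab}.
\item For every probability density $\gamma$, we have $\mathcal W_2^2(\gamma,\kappa_i)\le2\epsilon\,\cD(\gamma\|\kappa_i)$~\cite{talagrand}.
\end{itemize}

\begin{proof}
Let $H$ be the convex hull of the supports. Projection onto $H$ is a contraction, so $\mathbb Q$ may be restricted to $H$. For distributions on $H$, changing one argument of $\mathcal W_2^2$ by $\beta$ in total variation changes its value by at most $R\beta$, as one sees by gluing with a maximal coupling. If each support has at most $N$ points, we can therefore round the weights to multiples of $1/\lceil N/\delta\rceil$ and change $\mathrm{Bar}$ by at most $\delta R$. So we may assume that the $\hP_k$ are empirical distributions of polynomial size.

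Set $\lambda=2/(KR)$, $\epsilon=\delta^2R/(4d)$, and $\tau_k=\lambda\epsilon$. We claim that
\begin{equation}\label{eq:reduction}
K-1-\mathrm{Bar}/R\le\Vs(\tau)\le K-1-\mathrm{Bar}/R+\delta.
\end{equation}
We use Theorem~\ref{thm:dual}(I), with $\Phi^\star(\bP)=K-\int\max_kp_k$.

For the lower bound, take a barycenter $\mathbb Q$ and optimal couplings with each $\hP_k$. Let $\mathbb Q_i$ be the conditional law of the barycenter point given sample $i$, and let $\gamma_i$ be the density of $\mathbb Q_i*\mathcal N(0,\epsilon I_d)$. All the resulting $\bP_k$ coincide, so $\Phi^\star(\bP)=K-1$. Convexity of the KL divergence gives $\cD(\gamma_i\|\kappa_i)\le\E_{y\sim\mathbb Q_i}\|y-x_i\|^2/(2\epsilon)$. Hence $\tau\cdot\cC(\bP)\le\lambda K\,\mathrm{Bar}/2=\mathrm{Bar}/R$.

For the upper bound, take any $\bP$ with $\cC(\bP)<\infty$. Let $\bP_k'$ be the image of $\bP_k$ under projection onto $H$, and let $e_k=\mathcal W_2(\hP_k,\bP_k')\le\sqrt R$. Talagrand's inequality, convexity of $\mathcal W_2^2$, and the triangle inequality give $e_k\le\sqrt{2\epsilon\,\cC_k(\bP_k)}+\sqrt{d\epsilon}$. Consequently,
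\[
2\epsilon\,\cC_k(\bP_k)\ge e_k^2-2\sqrt{Rd\epsilon}=e_k^2-\delta R.
\]
The number $\beta:=\int\max_kp_k-1$ bounds the total variation distance between $\bP_k$ and $\bP_0$, and hence between $\bP_k'$ and $\bP_0'$. Using $\bP_0'$ as a candidate barycenter gives $\mathrm{Bar}\le\frac1K\sum_ke_k^2+R\beta$. Therefore
\[
\Phi^\star(\bP)-\tau\cdot\cC(\bP)\le K-1-\beta-\frac1{KR}\sum_ke_k^2+\delta\le K-1-\mathrm{Bar}/R+\delta.
\]
This proves~\eqref{eq:reduction}.

An algorithm as in the theorem, run with accuracy parameter $\delta/K$, would now estimate the original barycenter value within $3\delta R$ in polynomial time. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\end{document}
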